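\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Grafting Revisited: A Short Proof of the Consistency Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{7pt}
\maketitle

\begin{abstract}
Waltz proposed growing median trees on the leaves of a shallow CART and stated a bound on the $L^2$ error of the resulting forest. We derive this bound from a one-line identity, for all parameters and with explicit constants, under two hypotheses that the original argument uses without stating them. Counterexamples show that neither can simply be dropped. The second hypothesis keeps the CART step from seeing the noise. We remove it in dimension at least two when the leaves have at least polylogarithmic size. For smaller leaves, removing it costs a polylogarithmic factor.
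\end{abstract}

\section{Introduction}

This paper gives a short proof of the error bound for Grafted Trees \cite{waltz}, a variant of the Random Forest \cite{breiman}, and examines the conditions under which the bound holds.

A Grafted Tree is built on $a$ of the $n$ observations. A CART, which we call the \emph{trunk}, is grown with at least $\alpha q$ points per leaf. Its leaves are then refined by median trees, the \emph{scions}, with at least $q$ points per leaf. The main theorem of \cite[Theorem 2]{waltz} asserts that in dimension $p$ the forest $\hat m_n$ satisfies
\begin{equation}\label{eq:main}
\E\big[(\hat m_n(X)-m(X))^2\big]\le C_1p^2\Big(1-\frac5{8p}\Big)^{\log_2\alpha}+C_2\frac{a}{qn},
\end{equation}
where $m$ is the regression function and $C_1,C_2$ do not depend on $p$ or $n$.

The argument in \cite{waltz} follows Duroux and Scornet \cite{duroux}. It tracks the nodes containing $X$ and writes a side-length as a product of independent beta variables. The factor per level that it computes is $\frac{p-1}p+\frac5{8p}=1-\frac3{8p}$, which is weaker than the one in \eqref{eq:main}. We instead sum volume times squared side-length over \emph{all} nodes of a level. A cut across that side at relative position $U$ multiplies the term of a node by
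\begin{equation}\label{eq:id}
U^3+(1-U)^3=\tfrac14+3\big(U-\tfrac12\big)^2 .
\end{equation}
So it suffices that a sample median satisfy $\E(U-\frac12)^2\le\frac1{24}$. No path is tracked, and neither the law of a side-length nor independence between levels is needed.

The statement itself needs care. First, \cite{waltz} assumes only that the marginals $\E[Y\mid X^{(j)}=x]$ are Lipschitz, while its proof uses that $m$ is. Under the printed assumption \eqref{eq:main} is false. Second, the proof treats the trunk as independent of the noise, and the points in its leaves as independent and uniform. This is not justified for a CART fitted to the same data.

Several ingredients below come from earlier work. The variance bound in Theorem 1 is that of \cite{duroux}. Level-by-level recursions for sums over nodes were used for purely random trees by Arlot and Genuer \cite{arlot}. To handle a data-dependent trunk we count partitions as in Lugosi and Nobel \cite{lugosi}, use a form of the potential nearest neighbours of Lin and Jeon \cite{lin}, and view the forest as a U-statistic as in Mentch and Hooker \cite{mentch}. The closest work on such trees is that of Wager and Walther \cite{wager}, whose comparison of counts with volumes we also follow; they assume bounded responses and balanced splits. See also Klusowski \cite{klusowski} for a sharper exponent for median forests without a trunk, and Bladt and Lemvig \cite{bladt} for elementary consistency proofs under sample splitting.

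The results are as follows.
\begin{enumerate}
\item Under the hypotheses that the original proof uses, \eqref{eq:main} holds for all parameters (Theorem 1). This is the short proof.
\item With the CART fitted to the same data, and noise that only has finite variance, \eqref{eq:main} holds for $p\ge2$ and $q\ge(2\log(3ap))^{p+2}$ (Theorem 2). This takes a longer argument. For smaller $q$ we fall short of \eqref{eq:main} by a polylogarithmic factor.
\item The bound fails under the printed Lipschitz assumption. For the fitted CART and $p=1$, it cannot hold with constants that depend only on the Lipschitz constant of $m$ and the noise variance (Theorem 3).
\end{enumerate}

\textbf{Composition of the paper}: Section 2 fixes the setting and states the two bounds. Section 3 gives the counterexamples, and Section 4 records what remains open. All proofs are in the Appendix.

\section{Theoretical Results}

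\subsection{Tools, Assumptions and Notation}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where
\[
Y=m(X)+\varepsilon,\qquad X\sim\mathcal U[0,1]^p,\qquad \E[\varepsilon\mid X]=0,\qquad \E[\varepsilon^2\mid X]\le\sigma^2 .
\]
\textbf{Assumption 1}: \textit{$|m(x)-m(y)|\le L\sum_j|x^{(j)}-y^{(j)}|$ for all $x,y$.}

The norm and inner product of $L^2[0,1]^p$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A box $A$ has volume $\lambda(A)$ and side-lengths $\ell_j(A)$, and contains $N(A)$ points of the subsample. The letter $C$ denotes absolute constants. We put
\[
\gamma=-\log_2\Big(1-\frac5{8p}\Big),\qquad\text{so that}\qquad\Big(1-\frac5{8p}\Big)^{\log_2\alpha}=\alpha^{-\gamma}.
\]
Bernoulli's inequality gives $\gamma\le\frac1p\log_2\frac83$. Hence $\gamma<2$ always, and $\gamma<1$ for $p\ge2$.

\subsection{Random Forests}

Fix integers $q\ge1$ and $a\le n$, and a real $\alpha\ge1$ with $\alpha q\le a$, so that a trunk exists.

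\textbf{Algorithm (C)}: Grafted Trees \cite{waltz}:
\begin{enumerate}
\item Sample $a$ observations without replacement.
\item Grow the trunk by CART, keeping at least $\alpha q$ points in every leaf. Each cut lies midway between consecutive sample values and maximises $N(A_L)N(A_R)(\bar Y_{A_L}-\bar Y_{A_R})^2$ over the features tried.
\item Below the trunk, cut every node with $N\ge2q$ points along an independently and uniformly drawn feature, at the sample median.
\end{enumerate}
As in \cite{duroux}, the median is an order statistic. We take the $\lceil N/2\rceil$th, and the point on the cut goes to the left daughter.

Let $\theta$ collect the subsample and the feature draws, and let $A(x)$ be the leaf containing $x$. The tree and the infinite forest are
\[
t(x)=\sum_iW_i(x)Y_i,\qquad \hat m_n(x)=\E_\theta[t(x)]=\sum_iw_i(x)Y_i ,
\]
where $W_i(x)=1/N(A(x))$ if $X_i$ is sampled and lies in $A(x)$, and $W_i(x)=0$ otherwise. The left side of \eqref{eq:main} equals $R_n=\E\|\hat m_n-m\|^2$. We write
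\[
\beta(x)=\sum_iW_i(x)m(X_i)-m(x)
\]
for the approximation error of one tree.

\subsection{Grafting, theoretical results}

Both theorems rest on one lemma. Depth is counted from the leaves of the trunk. Let $\mathcal F_k$ record the tree down to depth $k$, the counts of its nodes, and any further information about the data. Let $U_j(A)\in[0,1]$ be the relative position of the sample median along side $j$ of a node $A$.

\textbf{Lemma 1}: \textit{Let Assumption 1 hold and let $b\ge2$ be an integer. Suppose that
\[
\E\big[(U_j(A)-\tfrac12)^2\mid\mathcal F_k\big]\le\tfrac1{24}
\]
for all $j,k$ and all nodes $A$ at depth $k$ with $N(A)\ge bq$. Then $\E\|\beta\|^2\le L^2p^2(b/\alpha)^\gamma$.}

The lemma uses nothing else about the law of the data, so it also applies to a fixed sample.

\subsubsection{A trunk that does not see the noise}

The original proof relies on the following property of step 2.

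\textbf{Assumption 2}: \textit{The trunk depends on the data only through the $X_i$; it may also use an independent auxiliary sample. Given the trunk, the leaf of each sampled point, and the positions of the points on the boundary of their leaf, the other sampled points are independent and uniform in their leaves.}

For example, run CART on an auxiliary sample of size $a$, and note for each split its feature and the number of points sent left. Then repeat these splits on the subsample, cutting at the corresponding order statistics.

\textbf{Theorem 1}: \textit{Under Assumptions 1 and 2, for all $p,n,a,q$ and $\alpha$,}
\[
R_n\le51L^2p^2\Big(1-\frac5{8p}\Big)^{\log_2\alpha}+\sigma^2\frac a{qn}.
\]

\subsubsection{Algorithm (C) without Assumption 2}

Put $\tau=\log(3ap)$ and $\rho=1+p\tau/q$.

\textbf{Theorem 2}: \textit{Under Assumption 1, for all $p,n,a,q$ and $\alpha$,} Algorithm (C) \textit{satisfies
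\[
R_n\le C\rho^2\Big[L^2p^2\alpha^{-\gamma}+\sigma^2\frac a{qn}+\sigma^2\frac{p(2\tau)^{p+2}}{\alpha q}\Big].
\]
In particular, if $p\ge2$ and $q\ge(2\tau)^{p+2}$, then \eqref{eq:main} holds for every $\alpha$, with $C_1=C(L^2+\sigma^2)$ and $C_2=C\sigma^2$.}

The third term is the cost of letting the trunk see the responses. The proof never uses the CART criterion, so any rule for choosing the midpoint cuts is allowed.

\textbf{Remark 1}: The tuning suggested in \cite{waltz} is $\alpha\asymp a^{c/2}$ and $q\asymp a^{1-c}$ with $0<c<1$. It meets the condition on $q$ for large $a$, and Theorem 2 gives consistency for every $p\ge1$ as $a\to\infty$. Since $\alpha\le a/q$, the best rate that \eqref{eq:main} can give is $n^{-\gamma/(1+\gamma)}$. Theorem 2 attains it for every $p\ge1$, with $a=n$, $q\asymp n^{\gamma/(1+\gamma)}$ and $\alpha\asymp n/q$.

\section{Counterexamples}

\textbf{Theorem 3}: \textit{(a) For $p=2$ there is a continuous $m$, with both marginals equal to zero, for which \eqref{eq:main} fails whatever $C_1$ and $C_2$ are.}

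\textit{(b) For $p=1$,} Algorithm (C) \textit{does not satisfy \eqref{eq:main} under Assumption 1 with constants that depend only on $L$ and $\sigma$.}

Part (a) refutes the theorem as printed, even under Assumption 2. Part (b) concerns constants of the kind that the argument of \cite{waltz} would produce. It exhibits a squared bias of order $1/\alpha$ that persists as $n\to\infty$, so the third term of Theorem 2 cannot be omitted. The example uses our convention for the median, and its noise law varies with $\alpha$.

\section{Conclusion and future work}

Identity \eqref{eq:id} accounts for the approximation error of Grafted Trees, whether or not the trunk sees the responses. Two questions remain open for the fitted CART. One is whether \eqref{eq:main} holds without logarithmic loss for $p\ge2$ and very small leaves. The other is whether it holds for $p=1$ when the constants may depend on the whole law of the noise.

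\appendix
\section*{Appendix}

\subsection*{The short proof}

\textbf{Lemma 1}: Fix $j$ and let
\[
\Phi_k=\sum_{A\text{ at depth }k}\lambda(A)\,\ell_j(A)^2,\qquad\text{so that }\Phi_0\le1 .
\]
As long as $2^k\le\alpha/b$, every node at depth $k$ has at least $\lfloor\alpha q/2^k\rfloor\ge bq$ points and is cut. A cut along a feature other than $j$ preserves the node's contribution. A cut along $j$ multiplies it by \eqref{eq:id}, whose conditional mean is at most $\frac14+\frac3{24}=\frac38$. Hence
\[
\E\Phi_{k+1}\le\Big(1-\frac1p+\frac3{8p}\Big)\E\Phi_k=2^{-\gamma}\,\E\Phi_k .
\]
This step applies at least $\log_2(\alpha/b)$ times, and later cuts only shorten sides. So $\E[\ell_j(A(X))^2]\le(b/\alpha)^\gamma$. Finally, $\beta(x)^2\le L^2p\sum_j\ell_j(A(x))^2$ by Assumption 1 and Cauchy--Schwarz. $\square$

\textbf{Theorem 1}: Let $\mathcal F_k$ record the tree down to depth $k$, the node of each sampled point, and the positions of the points on the boundary of their node. Given $\mathcal F_k$, the other points are independent and uniform in their nodes. For $k=0$ this is Assumption 2. It survives a cut at any order statistic: given the point on the cut, we learn only on which side each other point lies. (This also verifies the example after Assumption 2.)

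Take a node with $N\ge16p$ points. Its boundary points lie on its upper faces, at most one on each, so there are $s\le p$ of them. With $r=\lceil N/2\rceil$, the median $U_j$ therefore lies between the $(r-s)$th and the $r$th of $N-s\ge15p$ uniform order statistics. The $i$th of these has mean $\frac i{N-s+1}$ and variance at most $\frac1{4(N-s+2)}\le\frac1{68}$. Both means in question are within $\frac{s+1}{2(N-s+1)}\le\frac1{15}$ of $\frac12$. Thus
\[
\E\big[(U_j-\tfrac12)^2\mid\mathcal F_k\big]\le2\big(\tfrac1{68}+\tfrac1{225}\big)<\tfrac1{24}.
\]
Lemma 1 applies with $b=16p\le16^p$, for which $b^\gamma\le(8/3)^4<51$.

The weights $w_i$ do not depend on the noise and sum to one. They are at most $a/(qn)$, because a point is sampled with probability $a/n$. With Jensen's inequality,
\[
R_n=\E\|\E_\theta\beta\|^2+\E\Big\|\sum_iw_i\varepsilon_i\Big\|^2
\le\E\|\beta\|^2+\sigma^2\,\E\sum_i\|w_i\|^2
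\le51L^2p^2\alpha^{-\gamma}+\sigma^2\frac a{qn}.\quad\square
\]

\subsection*{The fitted trunk}

We use three standard inequalities.

\emph{Bernstein.} A binomial variable $N$ with mean $\mu$ satisfies $\p(|N-\mu|>\sqrt{2\mu z}+z)\le2e^{-z}$ for $z>0$.

\emph{Hoeffding} \cite{hoeffding}. A U-statistic of order $a$ in $n$ i.i.d.\ observations has variance at most $a/n$ times the variance of its kernel.

\emph{Nemirovski.} Square-integrable martingale differences $D_i\in\mathbb R^d$ satisfy
\begin{equation}\label{eq:nem}
\E\Big|\sum_iD_i\Big|_\infty^2\le6\log(3d)\sum_i\E|D_i|_\infty^2 .
\end{equation}
Indeed, for $r\ge2$ the function $F=|\cdot|_r^2$ satisfies $F(x+y)\le F(x)+\nabla F(x)\cdot y+(r-1)F(y)$ \cite[Lemma 2.1]{duembgen}. Along the partial sums the linear terms have mean zero, so $\E F(\sum_iD_i)\le(r-1)\sum_i\E F(D_i)$. For $r=2\log(3d)$ we have $|x|_\infty^2\le F(x)\le e|x|_\infty^2$, which gives \eqref{eq:nem}.

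\textbf{Theorem 2}: When discussing one tree, label its subsample $1,\dots,a$. Put
\[
K=\frac a{\alpha q},\qquad v=\frac{30\rho q}a,\qquad \Lambda=(2\tau)^p .
\]

(1) Counts and volumes. At most $(ap+1)^{2p}\le e^{2p\tau}$ boxes have their corners on the grid of mesh $1/(ap)$. Apply Bernstein's inequality to each with $z=4p\tau$, and use $\sqrt{2\mu z}\le\mu/10+5z$. Every box lies between two grid boxes, the inner one possibly empty, whose volumes are within $2/a$ of its own. So there is an event $G$, determined by $X_1,\dots,X_a$, with $\p(G^c)\le2e^{-2p\tau}\le a^{-2}$, on which
\[
|N(A)-a\lambda(A)|\le\tfrac1{10}a\lambda(A)+27p\tau\qquad\text{for every box }A.
\]
On $G$, a box with fewer than $2q$ points has volume at most $v$. This covers every leaf. Also, a median cut of a node with $N\ge1000p\tau$ points gives each daughter a fraction at most
\[
\frac{1.1}{0.9}\cdot\frac{(N+1)/2+27p\tau}{N-27p\tau}<0.7
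\]
of the volume, so $(U_j-\frac12)^2\le\frac1{25}$. Lemma 1, applied to each fixed sample in $G$ with $b=\lceil1000\rho\rceil$, gives
\[
\E\|\one_G\beta\|^2\le C\rho^2L^2p^2\alpha^{-\gamma}.
\]

(2) Reduction to the noise of one tree. Let $\eta=\one_G\sum_iW_i\varepsilon_i$, so that
\[
t-m=\one_G\beta+\one_{G^c}(t-m)+\eta .
\]
Since $|t-m|\le pL+\max_i|\varepsilon_i|$ and $a\ge\alpha q$,
\[
\E\|\one_{G^c}(t-m)\|^2\le2a^{-2}(p^2L^2+a\sigma^2)\le2L^2p^2\alpha^{-\gamma}+\frac{2\sigma^2}{\alpha q}.
\]
By Jensen's inequality, the last two bounds persist after averaging over $\theta$. For each $x$, the average $\E_\theta\eta(x)$ is a U-statistic of order $a$. Its kernel is $\eta(x)$ averaged over the feature draws and the order of the subsample. With $g(x)=\E\eta(x)$, Hoeffding's inequality gives
\begin{equation}\label{eq:u}
\E\|\E_\theta\eta\|^2\le\|g\|^2+\frac an\,\E\|\eta\|^2 .
\end{equation}
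Both terms are finite, as $\eta^2\le\sum_i\varepsilon_i^2$.

(3) The possible trees. Draw a scion feature in advance for every position in the infinite binary tree. Given these features and $X_1,\dots,X_a$, let $\mathcal T$ be the set of Grafted Trees that arise from \emph{some} trunk with midpoint cuts and at least $\alpha q$ points per leaf. This set contains the actual tree and does not depend on the noise. Below, \eqref{eq:nem} is always applied conditionally on these features and points.

A trunk has fewer than $2K$ nodes. It is determined by listing them in preorder, writing for each either ``leaf'' or its feature and the number of points sent left. There are at most $ap$ such symbols. Hence $|\mathcal T|\le(ap)^{2K}$ and $\log(3|\mathcal T|)\le2K\tau$.

Write $x\sim y$ if $\prod_j|x^{(j)}-y^{(j)}|\le v$. On $G$, two points that share a leaf of any $T\in\mathcal T$ satisfy $x\sim y$. For $u\in[0,1]$ we have $\int_0^1|u-y|^{-1+1/\tau}dy\le2\tau$, and $v^{-1/\tau}\le a^{1/\tau}\le e$. So by Markov's inequality, for every $x$,
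\begin{equation}\label{eq:nb}
\p(X_1\sim x)\le v^{1-1/\tau}(2\tau)^p\le ev\Lambda .
\end{equation}

(4) The mean of $\eta$. Let $W_i^T$ be the weights of the tree $T$. Then
\[
\|g\|^2=\E\langle\eta,g\rangle\le\E\Big[\one_G\max_{T\in\mathcal T}\Big|\sum_i\varepsilon_i\langle W_i^T,g\rangle\Big|\Big].
\]
On $G$, Cauchy--Schwarz on the leaf of $X_i$ gives $\langle W_i^T,g\rangle^2\le vq^{-2}\int_{x\sim X_i}g(x)^2dx$ for every $T$. By \eqref{eq:nem} and \eqref{eq:nb},
\[
\|g\|^4\le12K\tau\cdot a\sigma^2\cdot vq^{-2}\cdot ev\Lambda\,\|g\|^2,
\qquad\text{so}\qquad
\|g\|^2\le C\rho^2\sigma^2\frac{\tau\Lambda}{\alpha q}.
\]

(5) The second moment of $\eta$. Let $S_i^T$ be the sum of $\varepsilon_l$ over those $l<i$ for which $X_l$ and $X_i$ share a leaf of $T$. Put $Z=\one_G\max_T|\sum_i\varepsilon_iS_i^T|$. Then
\[
\|\eta\|^2\le\one_G\,\frac v{q^2}\sum_{\text{leaves }A}\Big(\sum_{X_i\in A}\varepsilon_i\Big)^2\le\frac v{q^2}\Big(\sum_i\varepsilon_i^2+2Z\Big).
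\]
The sample points in a leaf are determined by their bounding box. So for fixed $i$, the $S_i^T$ are sums over at most $a^{2p}$ different index sets, and on $G$ these contain only indices with $X_l\sim X_i$. By \eqref{eq:nem} and \eqref{eq:nb},
\[
\E\big[\one_G\max_T(S_i^T)^2\big]\le12p\tau\cdot a\sigma^2\cdot ev\Lambda .
\]
The vectors $(\varepsilon_iS_i^T)_{T\in\mathcal T}$ are martingale differences in $i$. A second use of \eqref{eq:nem} gives
\[
\E Z^2\le12K\tau\sigma^2\sum_i\E\big[\one_G\max_T(S_i^T)^2\big]\le Ca^2\sigma^4\,\frac{\rho p\tau^2\Lambda}\alpha .
\]
Since $\E Z\le(\E Z^2)^{1/2}$ and $\sqrt y\le1+y$, it follows that
\[
\E\|\eta\|^2\le C\,\frac{\rho\sigma^2}q\Big(1+\frac{\rho p\tau^2\Lambda}\alpha\Big).
\]

Inserting the bounds on $\|g\|^2$ and $\E\|\eta\|^2$ into \eqref{eq:u}, and using $a\le n$, proves the first claim. If $p\ge2$ and $q\ge(2\tau)^{p+2}$, then $\rho\le2$ and the third term is at most $\sigma^2p/\alpha\le\sigma^2p^2\alpha^{-\gamma}$. This proves the second. $\square$

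\subsection*{The counterexamples}

\textbf{Theorem 3(a)}: Take $a=n=q^2$ and $\alpha=q$. The trunk cannot split, so the weights depend only on the $X_i$, and \eqref{eq:main} asserts a polynomial rate. On the Banach space of continuous $m$ with zero marginals, with the supremum norm, consider the bounded linear maps
\[
Q_nm=\sum_iw_i(X)m(X_i)-m(X)\in L^2(\p).
\]
We have $R_n\ge\E[(Q_nm)^2]$. For $m_k(x)=\cos(2\pi k(x^{(1)}+x^{(2)}))$, the Riemann--Lebesgue lemma and dominated convergence give
\[
\E[(Q_nm_k)^2]\ge\tfrac12-2\sum_i\E|\langle w_i,m_k\rangle|\longrightarrow\tfrac12\qquad(k\to\infty).
\]
So every $Q_n$ has norm at least $2^{-1/2}$. The uniform boundedness principle, applied to $(\log n)Q_n$, yields an $m$ for which $(\log n)^2R_n$ is unbounded. $\square$

\textbf{Theorem 3(b)}: Take $m=0$, $q=1$, a large integer $\alpha$, and $a=3\alpha-1$. Let $\varepsilon=h(B-\delta/a)$, where $\delta=\frac1{20}$, $B$ is Bernoulli$(\delta/a)$ and independent of $X$, and $h\ge\sqrt a$ makes the variance one. Call a point with $B=1$ a spike. Index the subsample from left to right, so that the noise sequence is i.i.d.\ and independent of the positions.

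The trunk cuts at most once, between ranks $k$ and $k+1$ with $\alpha\le k\le a-\alpha$. Breaking ties by rank or at random, $k$ is independent of the positions. Let $t_0(x)$ be the response of the first point at or to the right of $x$, or of the last point if there is none. Then $\E t_0=0$. Every leaf holds one point, and all cuts except that of the trunk pass through sample points. Hence
\[
t-t_0=J\,\one_{I_k},\qquad J=\varepsilon_k-\varepsilon_{k+1},
\]
where $I_k$ is the left half of the gap $(X_k,X_{k+1})$, and $J=0$ if there is no cut. For fixed $k$, the moments of uniform spacings give
\[
\E\int_{I_k}(\tfrac12-x)\,dx=\frac{a+1-2k}{4(a+1)(a+2)}.
\]
Therefore
\[
\int_0^1(\tfrac12-x)\,\E t(x)\,dx=\frac1{4a}\,\E\big[J(1-2k/a)\big]+O(h/a^2).
\]

Without spikes, $J=0$. Two or more spikes occur with probability at most $\delta^2/2$, and $|J|\le h$ always. Exactly one spike occurs with probability at least $\delta(1-\delta)$, at a uniformly distributed rank $i$. The CART criterion is then $h^2(a-N')/N'$, where $N'$ is the size of the daughter containing the spike, so CART minimises $N'$. For $\alpha\le i\le a/2$ it takes $k=i$, and $J=h$. For $a/2+1\le i\le a-\alpha+1$ it takes $k=i-1$, and $J=-h$. For $i<\alpha$ or $i>a-\alpha+1$, we have $J=0$. At most one rank is left over. As $\int_{1/3}^{2/3}|1-2u|\,du=\frac1{18}$,
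\[
\E\big[J(1-2k/a)\big]\ge h\Big(\frac{\delta(1-\delta)}{18}-\frac{\delta^2}2-o(1)\Big)\ge\frac h{1000}
\]
for large $\alpha$. By Cauchy--Schwarz, $\|\E t\|^2\ge c/\alpha$ for an absolute $c>0$. Since $\E\hat m_n=\E t$, we get $R_n\ge c/\alpha$ for every $n\ge a$. Letting $n\to\infty$ in \eqref{eq:main} would give $c/\alpha\le C_1\alpha^{-\log_2(8/3)}$, which fails for large $\alpha$. $\square$

\end{document}
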